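# A Smooth Uncoupled Differential Equation That Finds a Nash Equilibrium of Almost Every Game from Almost Every Start

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Brown and von Neumann (1950) showed that a zero-sum game can be solved by following a differential equation. Leal (1986) asked whether their equation, the BN mechanism, also computes Nash equilibria of other games. With the excess payoffs squared, he obtained convergence in 2×2 bimatrix games, and saw it fail in a simulation of Shapley's (1964) 3×3 game. This leaves the question whether another equation of the same kind can succeed. Three features define the kind. The equation is deterministic. Its state consists of the current mixed strategies and nothing else. It is *uncoupled*: no player uses the payoff function of another.

The theorem of Hart and Mas-Colell (2003) is commonly read as a negative answer. It says that no uncoupled $C^1$ system makes the equilibrium a hyperbolic sink in all games near Jordan's (1993) three-person game. The general positive results known to us give up one of the three features. Foster and Young (2006), Hart and Mas-Colell (2006) and Germano and Lugosi (2007) use randomness and memory. The last of these obtains almost sure convergence in almost every game, and is the closest to our conclusion. Shamma and Arslan (2005) and Toonsi and Shamma (2023) add state variables and obtain local convergence. Milionis, Papadimitriou, Piliouras and Spendlove (2023) and Biggar, Papadimitriou and Piliouras (2026) construct convergent systems for nondegenerate games from the payoffs of all the players.

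Leal's mechanism points to a gap between these results. Its Jacobian vanishes at every equilibrium, so the theorem of Hart and Mas-Colell does not apply to it, and yet it converges in the 2×2 case. We show that systems with this degeneracy can find equilibria of games of every size.

Fix the numbers of players and of strategies, all at least two, and leave aside the 2×2 case. Take any probability distribution on games under which, almost surely, no player is totally indifferent. Take also any measurable rule that selects an equilibrium of each game. We construct an uncoupled system, $C^\infty$ in strategies and payoffs, such that in almost every game for this distribution, the solution from almost every initial profile converges to the selected equilibrium. In particular, one system serves for Lebesgue almost all games and for all games with rational payoffs and no totally indifferent player. The selected equilibrium may be the one with the largest total payoff, or a mixed equilibrium of a coordination game. In almost every 2×2 game, a smooth version of Leal's mechanism converges to some equilibrium.

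The result concerns what the three features permit, and our system is not a model of behaviour. A player stays still at a best reply, but his other moves need not raise his payoff. There are singularities besides the equilibria. We claim neither Lyapunov stability nor a rate of convergence.

The system carries the state along thin tracks. A track is built for a product of small sets of payoffs, and each player operates his portions of it only if his payoffs lie in his factor. The state therefore gets through only if all the players assent. The difficulty is that a player does not know when the others dissent, so that every game contains fragments of tracks meant for other games. Most of the proof shows that these fragments never form a cycle or enclose the state. The use of play to convey private payoffs is familiar from Hart and Mansour (2010). Building a smooth system by ever smaller corrections follows Anosov and Katok (1970), and attraction of almost every point is the notion of Milnor (1985).

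## 2. Uncoupled Differential Systems for m-Person Games

Let there be $m\ge2$ players, and let player $i$ have $n_i\ge2$ pure strategies. We describe his mixed strategy by the probabilities of the first $n_i-1$ of them. The profiles then form a polytope $X\subset\mathbb R^d$ with interior $X^\circ$, where $d=\sum_i(n_i-1)$. Each coordinate has an *owner*. Notice that $d\ge3$ except for 2×2 games. Distances are measured in the maximum norm and lengths of curves in the sum norm.

Let $U_i$ be the Euclidean space of payoff arrays of player $i$. A game is a point $u$ of $U=\prod_iU_i$. An *uncoupled mechanism* is a system

$$dx^i/dt=F^i(x,u_i),\qquad i=1,\dots,m,$$

whose solutions do not leave $X$. Here $x^i$ is the strategy of player $i$. The mechanism is *smooth* if each $F^i$ is $C^\infty$ in $(x,u_i)$.

Let $D_i(x,u_i)$ be the sum of the squared differences between the payoffs that the pure strategies of $i$ obtain against $x$. It is a polynomial in $x$ that does not involve the coordinates of $i$. At a point of $X^\circ$, player $i$ is using a best reply exactly when $D_i=0$. We call him *totally indifferent* if $D_i(\cdot,u_i)$ vanishes identically.

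Fix a Borel probability measure $\pi$ on $U$ under which, almost surely, no player is totally indifferent. A *pair* is a game together with an initial condition. Probabilities of pairs refer to the product of $\pi$ and the uniform distribution on $X$. A point $p\in\mathbb R^d$ is *typical* if, for $\pi$-almost every game, $D_i(p,u_i)>0$ for all $i$. By Fubini's theorem, Lebesgue almost every point is typical.

## 3. Chains of Boxes

A *box* is a product of $d$ bounded open intervals. It is *directed* when it has been given an axis and a sign. Its *exit face* is the closed face toward which it points.

Let $\mathcal A$ be a finite family of directed boxes. It *allows* a nonzero velocity in coordinate $a$ at $x$ if $x$ lies in the closure of a member with axis $a$ and with the sign of that velocity. A *path* of $\mathcal A$ is a locally Lipschitz curve whose nonzero velocity components are allowed at almost all times. The family is *consistent* if members with the same axis and opposite signs have disjoint closures. It is *short* if it is consistent and has no path of infinite length. A subfamily of a short family is short.

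A *chain* is a sequence $B_1,\dots,B_n$ of directed boxes, with closures in $X^\circ$, such that:

- consecutive boxes have different axes;
- nonconsecutive boxes have disjoint closures;
- the exit face of $B_k$ lies in $B_{k+1}$ and misses $\overline B_{k-1}$, whenever these boxes exist.

Thus $\overline B_{k+1}$ cuts an *end piece* from $\overline B_k$, that is, the product of the whole cross-section by an interval at one end of the axis. Chains are *disjoint* if their closures are.

**Lemma 1:** A finite union of disjoint chains is short.

**Proof:** Consistency is clear, and a nonconstant path stays in the closure of one chain. For $1<k<n$, take a thin cross-sectional slab of $\overline B_k$ just before its end piece. It meets no other closed box, it separates the chain, and it can be crossed only forward. Hence a path eventually stays where only two consecutive boxes act. There every coordinate is monotone. QED

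The next lemma says that boxes which cause only small net displacements preserve shortness.

**Lemma 2:** Let $\mathcal A$ be short and $\eta>0$. There is $\delta>0$ with the following property. Let $\mathcal N$ be short and $\mathcal A\cup\mathcal N$ consistent. Write the velocity of a path of $\mathcal A\cup\mathcal N$ as $v+w$, where $v$ consists of the components that $\mathcal A$ allows. If $|\int w\,dt|\le\delta$ along every such path of diameter at most $\eta$, then $\mathcal A\cup\mathcal N$ is short.

**Proof:** We begin with a remark. Suppose that unit-speed curves $y^k$ on $[0,\infty)$ converge locally uniformly to $y$. Suppose that a consistent family allows the velocity of $y^k$ at points whose distance from $y^k(t)$ tends to zero, locally uniformly in $t$. Then $y$ is a unit-speed path of that family. Indeed, near a given time $t$ and for large $k$, only closed boxes containing $y(t)$ matter. Each coordinate of $y^k$ is then constant or monotone in a fixed allowed direction, so signs and lengths pass to the limit.

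Take a path $x$ of $\mathcal A\cup\mathcal N$ of infinite length. Suppose that $v$ contributes only finite length. Then the curves $x(s)+\int_s^t w$ stay within a distance of $x(t)$ that tends to zero as $s$ increases. Parametrize them by length. The Arzelà–Ascoli theorem and the remark give a path of $\mathcal N$ of infinite length, which is impossible. So $v$ contributes infinite length.

Cut $x$ into consecutive pieces of diameter $\eta$. If $\delta\le\eta/2$, then $v$ contributes length at least $\eta/2$ on each complete piece. By the time the curve $y=x(0)+\int v$ has length $s$, we therefore have

$$|x-y|\le(1+2s/\eta)\delta.$$

If the lemma failed for a sequence $\delta\to0$, the corresponding curves $y$, parametrized by length, would have a subsequence converging to a path of $\mathcal A$ of infinite length. QED

Now let a finite set of hyperplanes perpendicular to the axes be given, and call them *walls*. A chain *fits the walls* if no exit face meets a wall, and each closed box meets at most one wall, which must be perpendicular to its axis. A *window* is $\mathbb R^d$ or a box whose faces lie in walls.

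**Lemma 3:** Let $d\ge3$. Let $O$ be obtained from the intersection of $X^\circ$ with a window by removing closed boxes whose faces lie in walls. Suppose that $O$ is nonempty and connected. It remains so when we remove the closures of any members of finitely many disjoint chains that fit the walls.

**Proof:** Remove the boxes one at a time, going backward along each chain. Let $O$ be the current set and $B$ the next box. Each box already removed, and the complement of the window, meets $\overline B$ in nothing, in everything, or in an end piece. Hence $O\cap\overline B=J\times S$, where $J$ is an interval and $S$ is the closed cross-section.

We may suppose $J$ nonempty. Then $O\cap\partial B$ is $J\times\partial S$, possibly with end faces attached. It is nonempty and connected, because $S$ has dimension at least two. The exterior of $\overline B$ is connected in a small cube around any point of $\partial B$. So each point of $O\cap\partial B$ is adjacent to exactly one component of $O\setminus\overline B$, and this component is locally constant. Since $O$ is connected, every component is adjacent to such a point. There is therefore exactly one. QED

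## 4. Finite Systems of Gates

A *gate* consists of a directed box $B$ with closure in $X^\circ$, a speed $c>0$, and a bounded open set $Q\subset U_i$, where $i$ owns the axis of $B$. We require that $D_i>0$ on $\overline B\times Q$, and that $u_i\in\partial Q$ with probability zero. The gate is *active* in the game $u$ if $u_i\in Q$.

If $B=\prod_b(\alpha_b,\beta_b)$, the gate contributes the velocity

$$\pm\,c\,\psi(u_i)\prod_b\varphi_b(x_b),\qquad \varphi_b(s)=\exp\Big(\frac{-1}{(s-\alpha_b)(\beta_b-s)}\Big),$$

along its axis and with its sign. Here $\varphi_b$ is extended by zero outside $(\alpha_b,\beta_b)$, and $\psi$ is smooth, positive on $Q$ and zero elsewhere. A finite sum of these fields is a smooth uncoupled mechanism in which no player moves at a best reply.

A *system* is a finite set of gates together with a finite set of walls containing all their faces. It is *proper* if:

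(i) the faces of the gates lie in distinct hyperplanes, each containing a typical point;

(ii) whenever the exit face of a gate meets the boundary of another, the two have the same axis;

(iii) in every game, the boxes of the active gates form a short family.

**Lemma 4:** In a proper system every solution has a limit $z$, which lies in no active box. For almost every pair, one of the following holds.

1. The solution is constant and $z$ lies on no wall.
2. The point $z$ lies on exactly one wall, and on the exit face of an active gate.

For each game, the distribution of $z$ in the second case is absolutely continuous on the walls. Moreover, $D_i(z,u_i)>0$ for all $i$, almost surely.

**Proof:** Fix the game. A solution is a path of the active boxes, so it has finite length and converges to a singularity $z$. By consistency the fields of active gates do not cancel, so $z$ lies in no active box. If $z$ is on no wall, the field vanishes near $z$ and the solution is constant.

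Suppose that $z$ lies on an active exit face. By (ii), all active gates whose closures contain $z$ have the same axis. The other $d-1$ coordinates are therefore constant from some integer time on. Since the flow up to that time is a diffeomorphism, their limits have an absolutely continuous distribution. In particular $z$ is almost surely on no other wall.

It remains to exclude limits that are on a wall but on no active exit face. Let $E_n$ be the set of initial conditions with such a limit whose solutions have length at most $n$ and, after time $n$, keep a distance $1/n$ from all active exit faces. The logarithmic derivative of a gate's field in its own direction is bounded below away from the exit face. Hence

$$\operatorname{div}F\ge-C_n\sum_a|F_a|$$

along these solutions after time $n$. By Liouville's formula, the Jacobian of the flow on $E_n$ has a positive lower bound that is independent of time. If $E_n$ had positive measure, Egorov's theorem would give a subset of positive measure on which convergence is uniform. Its images would have measure bounded below while lying in arbitrarily thin neighbourhoods of the walls. So $E_n$ is null.

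Finally, by (i), for almost every game each $D_i$ is a nonzero polynomial on $\mathbb R^d$ and on the hyperplane of each exit face. Its zeros are null sets there. QED

Fix nested dyadic partitions of the spaces $U_i$, translated so that the boundaries of the cubes have probability zero. A *block* is a product $P=\prod_iP_i$ of open cubes of one generation. An *obstacle* of $P$ is a gate that is active in some game of $P$. A window is *passable* for $P$ if its intersection with $X^\circ$, minus the closed boxes of the obstacles, is nonempty and connected.

Fix a generation and a time $T$. A pair is *ready* if its limit lies in the open box of no obstacle of the block containing its game. A solution *settles* in a window if it lies there for all $t\ge T$ and its limit does too.

The following lemma moves the limits for the games of one block, and barely disturbs the other games.

**Lemma 5:** Let $d\ge3$ and $\varepsilon>0$. Consider a proper system, a block $P$ of the fixed generation, and windows $W\subset W'$ such that $W$, $W'$ and $\mathbb R^d$ are passable for $P$. One can add gates of a common speed $c$, forming disjoint chains that fit the walls, so that the system remains proper when their faces are added to the walls. For every sufficiently small $c$, the following hold outside a set of pairs of probability $\varepsilon$.

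(a) If $u\notin P$, a ready pair remains ready. A limit that lay in a window of the given system still lies in it, and a solution that settled in such a window still does.

(b) If $u\in P$ and the pair was ready, the new limit lies in $W$. If the solution settled in $W'$, it still does.

**Proof:** Throughout, $z$ is the limit in the given system, and walls are those of the given system. We call its gates *old*.

*Step 1: funnels.* By Lemma 4 there is $\eta>0$ such that, outside probability $\varepsilon/5$, the closed cube $C(z)$ of radius $3\eta$ about $z$ has three properties. It lies in $X^\circ$, it meets no wall that does not contain $z$, and all the $D_i$ are positive on it.

Only finitely many families of active boxes occur. Choose a rational $\delta<\eta$ that serves in Lemma 2 for $\eta$ and for each of them. Choose $o\in\mathbb R^d$ such that every point of $o+\mathbb Q^d$ is typical and lies on no wall. Almost every $o$ will do.

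Tile space by the cubes with vertices in $o+\delta\mathbb Z^d$. The *core* of a tile is the concentric closed cube of side $\delta-6\gamma$. Take $\gamma>0$ rational and so small that, outside a further probability $\varepsilon/5$, the limit is interior to a core. Call the remaining pairs *regular*, discarding also the null set of Lemma 4.

A core is *used* if it contains the limit $z$ of a regular ready pair with $u\in P$. If this $z$ lies on a wall, let $G$ be the gate whose exit face contains it. Then $G$ fills the half of $C(z)$ behind that wall. No other obstacle of $P$ meets $C(z)$. Indeed, its closure would contain $z$, while its interior does not by readiness and its boundary does not by (i).

For a used core $\prod_b[\alpha_b,\beta_b]$, number and orient the coordinates so that $G$, if there is one, points in the first positive direction. Put $q_b=\beta_b+\gamma$ and

$$K_k=\{q_1\}\times\dots\times\{q_{k-1}\}\times[\alpha_k,q_k]\times\prod_{b>k}[\alpha_b,\beta_b],\qquad k=1,\dots,d.$$

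Direct $K_k$ along the $k$-th positive axis. Choose rational numbers $0<\rho_1<\dots<\rho_d<\gamma/3$. The open $\rho_k$-neighbourhoods of the $K_k$ form a chain inside the tile that fits the walls. We call it a *funnel*. The funnels only reserve space, and the gates themselves will be thinner.

*Step 2: routes.* By Lemma 3, the three windows remain passable when the funnels are counted as obstacles. From the centre of the last exit face of each funnel, draw a simple polygon with axis-parallel legs that ends in $W\cap X^\circ$. Let it leave the funnel in the forward direction, and then stay in $X^\circ$ and avoid all closed obstacles and funnels. If the tile lies in $W'$, let the polygon stay in $W'$.

Such a polygon is obtained by approximating a continuous route on a fine rational lattice and erasing loops. Its vertices lie in $o+\mathbb Q^d$. We draw the polygons successively and keep them disjoint. This is possible because finitely many segments do not disconnect a connected open set when $d\ge3$.

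*Step 3: gates.* Take a small rational $\ell>0$. On each leg mark pieces of length $\ell$, the first at distance $3\ell$ from its beginning and the others separated by $3\ell$. Mark as many as fit while keeping a distance of at least $3\ell$ from the end. Replace each piece by the other three sides of a square, using the $d-1$ transverse axes in rotation. For small $\ell$ these *zigzags* retain the properties in Step 2, and each of their segments crosses at most one wall.

For each used core take $K_1,\dots,K_{d-1}$, then $K_d$ prolonged to the first corner of the zigzag, and then the remaining segments of the zigzag, directed forward. Replace these sets by open neighbourhoods whose radii increase along the sequence and are less than $r$. For $r$ small compared with $\ell$ and $\rho_1$, we obtain disjoint chains that fit the walls. Each ends in $W$, and lies in $W'$ if its tile does. Almost every choice of the radii preserves (i).

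Make each box $B$, with owner $i$, into a gate by putting

$$Q=\{u_i\in P_i:\ \min_{\overline B}D_i(\cdot,u_i)>\theta\}.$$

Here $\theta>0$ is small and is not an atom of the distribution of any of these minima. The constants are fixed in the order $\ell,r,\theta,c$, subject to the requirements below.

*Step 4: the enlarged system is proper.* A new exit face meets no wall, and meets the boundary of no other new box. An old exit face that meets a new closed box lies in a wall perpendicular to the axis of that box. This proves (ii).

Fix any game. Say that player $i$ *assents* if $u_i\in P_i$. Only assenting players have active new gates, and all their active old gates are obstacles of $P$. A chain touches an obstacle only where its first box leaves $G$, and these two boxes have the same direction. The active boxes are therefore consistent.

Suppose that everyone assents. A path that is once in a chain, outside the closed active old boxes, can never return to them, since it would have to move backward in the first box. It has finite length by Lemma 1. Any other path is a path of the active old boxes.

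Suppose now that someone dissents. Let $\mathcal A$ be the family of active old boxes. We apply Lemma 2 twice, and each time consistency follows as above.

First add to $\mathcal A$ the funnel boxes of the assenting players. A path of diameter at most $\eta$ that meets a funnel lies in the corresponding cube $C(z)$. Let $a$ be a coordinate of an assenting player. The only member of $\mathcal A$ that can move $x_a$ there is $G$. If $G$ is active with axis $a$, all motion of $x_a$ behind its exit face belongs to $v$. Any other motion of $x_a$ takes place in funnel boxes, whose closures miss the hyperplanes of the tiling. Hence $|\int w_a\,dt|\le\delta$. For the other coordinates $w_a=0$. The resulting family $\mathcal A'$ is short.

Next add to $\mathcal A'$ the thickened zigzag segments of the assenting players. There are finitely many possible families $\mathcal A'$, and they do not depend on $\ell$ or $r$. Choose $\eta'$ smaller than one third of each of the following:

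- the distance between two disjoint legs of the polygons;
- the distance from a leg to an obstacle or funnel box that it does not touch;
- the distance between two opposite boxes with the same axis in any $\mathcal A'$.

Take $\ell$ and $r$ small compared with $\eta'$, and consider a path of diameter at most $\eta'$ that meets a zigzag box. It meets the boxes of at most two legs, and these are adjacent. Choose a coordinate $b$ of a dissenting player. It moves only through $\mathcal A'$, so it is monotone on this path.

Let $a$ be a coordinate of an assenting player. It moves only in zigzag boxes, except possibly in the last box of the funnel, behind the beginning of the first leg. That motion belongs to $v$. If neither leg has axis $a$, all the relevant zigzag boxes have their $a$-th coordinates within $2\ell$ of a single value, so $|\int w_a\,dt|\le4\ell$.

If one leg has axis $a$, then away from its ends $x_a$ can advance only through the forward segments of its zigzag, in order. To pass a square built in direction $b$, the path must use the segment before it, the far side of the square, and the segment after it. On these three segments $x_b$ is within $r$ of values $h$, $h\pm\ell$ and $h$. This contradicts its monotonicity. Such squares occur at intervals of $4(d-1)\ell$, so $|\int w_a\,dt|\le C\ell$, where $C$ depends only on $d$.

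For small $\ell$, Lemma 2 now shows that the enlarged family is short. Every active new box is covered by members of this family with its own direction. This proves (iii).

*Step 5: the new solutions.* Each segment has a typical endpoint, and the function $D_i$ of its owner is constant along it. For small $r$ and $\theta$, outside probability $\varepsilon/5$, this function therefore exceeds $\theta$ on the closed box of every segment, and all the $D_i$ exceed $\theta$ on $C(z)$. By Lemma 4, the limit is almost surely on no zigzag. So for small $r$, outside a further probability $\varepsilon/5$, it lies either in a used core or in no new closed box.

Fix a regular pair with these properties. Choose $T'>T$ so large that the old solution stays very close to $z$ from then on. As $c\to0$, the new solution converges to the old one uniformly on $[0,T']$. We describe it after $T'$, for small $c$.

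If $z$ is in no new closed box, take a small cube about $z$ that misses them all. The only gate that can act there is an old one pushing toward an exit face through $z$. The solution remains in this cube.

If $z$ is in a used core, the solution is in the first box $B_1$ of its chain at time $T'$. The gates of this chain are active exactly when their owners assent. No active old gate other than $G$ meets its first $d$ boxes, and if $u\in P$, none meets any of its boxes. If $B_1$ is inactive, the solution remains near $z$.

Otherwise, suppose that the solution has reached an active box $B_k$ and no later one. Besides $B_k$, only $B_{k-1}$ can act, or $G$ if $k=1$. This gate pushes toward its exit face, and so keeps the transverse coordinates in a compact part of the cross-section of $B_k$. The solution therefore advances toward the exit face of $B_k$. If $B_{k+1}$ is active, it takes over in finite time. If it is inactive or absent, the solution converges to that face.

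When $u\in P$ and the pair is ready, the core is used and the whole chain is active. This gives (b). When $u\notin P$, one of the first $d$ gates is inactive, so the solution stays in $C(z)$ after $T'$. Every window containing $z$ contains $C(z)$, which gives the assertions of (a) about windows. If the pair was ready, the only old obstacle of its own block that can meet $C(z)$ is an active gate. The new limit lies in no active box. Any new box containing it thus belongs to a dissenting player, and is not an obstacle of that block. So the pair remains ready.

Each of these pairs satisfies the conclusion for all sufficiently small $c$. For small $c$, the exceptions among them have probability less than $\varepsilon/5$. QED

## 5. Convergence to a Prescribed Equilibrium

We can now state and prove the main result.

**Theorem A:** Fix $m\ge2$ players with at least two pure strategies each, excluding the 2×2 case. Let $\pi$ be a Borel probability measure on games under which, almost surely, no player is totally indifferent. Let $e(u)$ be a Nash equilibrium of $u$ that depends measurably on $u$. There is a smooth uncoupled mechanism such that:

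1. in every game, $F^i(x,u_i)=0$ whenever $x^i$ is a best reply to $x$;
2. for $\pi$-almost every game $u$, the solution from Lebesgue almost every initial condition converges to $e(u)$.

**Proof:** We construct increasing proper systems $S_n$ and times $T_n$, beginning with the empty system and $T_0=0$.

Suppose that $S_{n-1}$ is given. Say that a box $W$ of diameter less than $2^{-n}$ *suits* a block $P$ of positive probability if:

- every obstacle of $P$ is active throughout $P$;
- $W$ misses the closed boxes of these obstacles;
- the conditional probability that $e(u)\in W$, given $P$, exceeds $1-2^{-n}$.

For almost every $u$, all sufficiently small blocks containing $u$ have a box that suits them. Indeed, the set of active gates is constant near $u$. The equilibrium $e(u)$ is in no active closed box, so a small box $W$ with rational vertices contains it and misses them all. The last condition follows from the martingale convergence theorem, applied to the countably many events $e(u)\in W$.

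Choose a generation later than the previous one. Select finitely many of its blocks, of total probability greater than $1-2^{-n}$, together with boxes $W(P)$ that suit them. Add the faces of these boxes to the walls. Put $W_n(u)=W(P)$ if $u$ lies in a selected block $P$, and let $W_n(u)$ be empty otherwise. Then

$$\Pr\{e(u)\notin W_n(u)\}<2\cdot2^{-n}.\tag{1}$$

Every pair with its game in a selected block is ready, by Lemma 4.

Apply Lemma 5 to the selected blocks one after another, with $T=T_{n-1}$ and with errors whose sum is less than $2^{-n}$. If $P$ lies in a block $P'$ selected at the previous stage and $W(P)\cap W(P')$ meets $X$, use

$$W=W(P)\cap W(P'),\qquad W'=W(P').$$

Otherwise use $W=W(P)$ and $W'=\mathbb R^d$.

These windows are passable, and so is $\mathbb R^d$. When each was introduced, its intersection with $X^\circ$ was nonempty and convex, and met none of the obstacles of $P$ that existed then. All later gates came in chains that fit the walls, so Lemma 3 applies to each addition.

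Call the resulting system $S_n$ and its solution $x_n(t)$. Outside probability $2^{-n}$, a pair of a selected block remains ready until its turn, then has its limit moved into $W_n(u)$, and keeps it there. We can therefore choose $T_n>T_{n-1}+1$ such that

$$\Pr\{x_n\text{ does not settle in }W_n(u)\text{ by time }T_n\}<3\cdot2^{-n}.\tag{2}$$

Lemma 5 gives one more fact outside the same probability $2^{-n}$. If $x_{n-1}$ settles in $W_{n-1}(u)$ by time $T_{n-1}$, and $e(u)\in W_{n-1}(u)\cap W_n(u)$, then $x_n$ also settles in $W_{n-1}(u)$ by that time. By (1), (2) and the Borel–Cantelli lemma, almost every pair satisfies, for all large $n$,

$$|x_n(t)-e(u)|<2^{1-n}\qquad(t\ge T_{n-1}).\tag{3}$$

It remains to restrict the speeds. Number the applications of Lemma 5 consecutively through all the stages. If the $k$-th occurs at stage $n$, take its speed so small that two conditions hold. The added field has $C^k$ norm less than $2^{-k}$ in $(x,u)$, and it changes every solution by less than $2^{-k}$ on $[0,T_{n-1}]$. Both are possible, because the field of a gate has bounded derivatives of every order.

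The sum $F$ of all the fields is then $C^\infty$. It is uncoupled, vanishes outside $X^\circ$, and has property 1. Its solution satisfies

$$|x(t)-x_n(t)|\le2^{-n}\qquad(0\le t\le T_n).$$

Together with (3), this gives $|x(t)-e(u)|<3\cdot2^{-n}$ on $[T_{n-1},T_n]$ for all large $n$. Hence $x(t)\to e(u)$ for almost every pair, and Fubini's theorem gives property 2. QED

**Corollary:** For any numbers of players and strategies, all at least two, there is a smooth uncoupled mechanism whose solutions converge to a Nash equilibrium from almost every initial condition in Lebesgue almost every game. Outside the 2×2 case, one can also include every game with rational payoffs and no totally indifferent player, and prescribe the limit by any measurable selection.

**Proof:** For $d\ge3$, let $\pi$ be the average of a Gaussian measure and a measure that gives positive mass to each of these rational games. Measurable selections exist, for example the lexicographically first equilibrium.

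For 2×2 games the result is essentially Leal's Theorem A. To obtain a $C^\infty$ field, replace his square by $f(s)=e^{-1/s}$ for $s>0$, with $f=0$ otherwise. If $g(y)$ and $h(x)$ are the payoff advantages of the first row and the first column, the BN system is

$$dx/dt=(1-x)f((1-x)g(y))-xf(-xg(y)),$$

$$dy/dt=(1-y)f((1-y)h(x))-yf(-yh(x)).$$

Its singularities are the equilibria. For almost every game these are finitely many, and the divergence is negative almost everywhere in the square. A closed orbit or a loop of connecting orbits would enclose an invariant region of decreasing area. By the Poincaré–Bendixson theorem, every solution converges. QED

## 6. Some Examples and Limitations

Consider first Shapley's game, in which Leal saw the BN mechanism fail:

$$A=\begin{bmatrix}1&0&0\\0&1&0\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix}.$$

Its payoffs are rational, so the mechanism of the Corollary takes almost every initial condition to the equilibrium in which both players use $(1/3,1/3,1/3)$. The same mechanism works in the degenerate 3×3 game studied by Milionis, Papadimitriou, Piliouras and Spendlove. The equilibria of that game form a circle, and they prove that it is the chain recurrent set of no dynamics. Nevertheless almost every solution can be brought to any chosen point of the circle.

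In Jordan's game, and in almost every game near it, our mechanism reaches the unique equilibrium from almost every initial condition. This agrees with the theorem of Hart and Mas-Colell. The field of each gate vanishes near an equilibrium, so all the derivatives of $F$ with respect to $x$ vanish there, and the equilibrium is not hyperbolic.

Finally, let three players each choose between two strategies, and let all receive 1 if they agree and 0 otherwise. We may select the equilibrium in which everyone mixes equally. The two strict equilibria then attract only null sets.

This example shows that Theorem A cannot avoid additional singularities. Suppose that every player has two strategies, and that the singularities of a smooth uncoupled mechanism are exactly the equilibria in every game. The zero game gives $F^j(\cdot,0)=0$ for all $j$. Giving zero payoffs to the opponents of $i$ then shows that $F^i$ vanishes exactly at his best replies. Now let the opponents be near a strict equilibrium at which $x^i=1$. The function $F^i$ has no zero for $0\le x^i<1$ and is nonnegative at $x^i=0$, so it is positive. The same holds for every player, and every strict equilibrium therefore attracts a neighbourhood of itself. With two strict equilibria, no point can attract almost every solution.

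We have not decided whether one smooth uncoupled mechanism can reach some equilibrium, from almost every initial condition, in every game without exception.
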